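# THE EXACT SAMPLE-SIZE THRESHOLD FOR ESTIMATING KRONECKER PERTURBATIONS OF WHITE NOISE FROM DATA WITH MISSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many incomplete Gaussian observations are needed before the Kronecker product terms of a covariance matrix can be estimated at all. The covariance is the identity plus a fixed number of Kronecker products of symmetric, zero-diagonal factors of comparable sizes. The pattern of misses is arbitrary, provided that it is independent of the data and leaves a fixed fraction of the entries observed. For Gaussian random factors, the answer depends on the pattern through one number, the spectral norm of the permuted matrix of pairwise observation counts. Above the resulting threshold, a polynomial-time estimator beats the trivial one. Below it no estimator does, provided that the strength of the terms is below a dimension-free constant. At fixed strength, the critical sample size stays bounded as the dimension grows. For one term with arbitrary bounded, normalized factors and independent misses, we give an explicit error bound above the threshold. This bound is the exact limiting minimax error when the sample size diverges, however slowly, at fixed signal-to-noise ratio.

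***Index Terms*—** covariance matrices, Kronecker product, missing data, phase transition, minimax risk

## 1. INTRODUCTION

Kronecker product (KP) expansions describe the covariance of a $d_1\times d_2$ array with about $d_1^2+d_2^2$ parameters per term. One array holds $d=d_1d_2$ numbers. When $d_1\asymp d_2$, a parameter count therefore suggests that a bounded number of samples could suffice. It does not say how many, or how the answer depends on which entries are missing.

The permuted rank-penalized least-squares (PRLS) method of [2] was extended to data with misses in [1], by inverse weighting of the empirical covariance matrix (ECM). The square error (SE) bound of [1] improves on guessing the identity only when the sample size $n$ is at least of order $\sqrt d$. It is void if some pair of variables is never observed together. The dimension-free bound of [3] concerns complete data, with $n$ at least of the order of the squared effective ranks of the factors. A single KP is treated with misses in [4], and from few complete samples in [5]. The separability test of [6] is analyzed for $n\asymp d$. Norm bounds for sums of Kronecker squares of Gaussian matrices [7] hold for bounded $n$, but they do not locate an estimation threshold.

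This paper locates that threshold for KP perturbations of white noise. Let $W$ be the matrix of joint observation frequencies from [1], $\mathcal P$ the permutation operator, and $\theta$ the strength of the largest term. For random factors, nontrivial estimation becomes possible when
$$n\theta^2\,\|\mathcal P(W)\|/d>1 .$$
This holds for every data-independent pattern that observes a fixed fraction of the entries, systematic patterns included. The converse requires $\theta\le\theta_0$, where $\theta_0$ does not depend on $d$. For one term and independent misses, we also handle fixed factors and determine the limiting minimax SE as $n\to\infty$.

Such transitions go back to [8]. For low-rank matrices in independent noise, the error curve is known [9], and so is the role of the spectral norm of the inverse variance profile [10, 11, 12]. Those results do not apply here, because the $d^2$ entries of the permuted ECM are built from at most $nd$ numbers and are strongly dependent. We borrow self-avoiding walk estimators from [13, 14], color coding from [15], and the conditional second moment method from [16]. The new work is the analysis of pairs of walks under arbitrary masks, and the control of the non-Gaussian part of the likelihood at bounded $n$.

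*Notation:* We write $p=d_1$, $q=d_2$, $\gamma=p/q$ and $p_*=\min(p,q)$. Coordinates are indexed by a row $i\le p$ and a column $a\le q$, and $\mathcal P(X)((i,j),(a,b))=X((i,a),(j,b))$. The spectral, Frobenius and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$, and $\circ$ is the Hadamard product. A matrix is *hollow* if it is symmetric with zero diagonal. Limits are taken as $d\to\infty$ with $1/\kappa\le\gamma\le\kappa$. The quantities $n$ and $\theta$ may be fixed or depend on $d$.

## 2. SYSTEM MODEL

We observe $z_t=\Gamma_tx_t$ for $1\le t\le n$, where the $x_t$ are i.i.d. $\mathcal N(0,\Sigma_0)$. The $\Gamma_t$ are known diagonal 0–1 matrices, independent of the $x_t$ and of $\Sigma_0$. The covariance is
$$\Sigma_0=I+S,\qquad S=\sum_{k=1}^r\theta_kA_k\otimes B_k,\qquad\theta=\theta_1\ge\dots\ge\theta_r>0,\tag{1}$$
with $r$ fixed, $\theta$ known and all factors hollow. Thus each row and each column of a sample is white noise, and $S$ is visible only across them.

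Let $Z_t$ and $M_t$ be $z_t$ and the diagonal of $\Gamma_t$, arranged as $p\times q$ arrays. As in [1], put $W(x,y)=\frac1n\sum_t\Gamma_t(x,x)\Gamma_t(y,y)$. Define
$$N=n\mathcal P(W)=\sum_tM_t\otimes M_t,\qquad\mu=\|N\|/d,\qquad\lambda=\theta^2\mu.\tag{2}$$
If $\delta$ is the fraction of the $nd$ entries that are observed, then
$$n\delta^2\le\mu\le n\delta.\tag{3}$$
Indeed, $\mu$ is at least the average entry of $N$, which is at least $n\delta^2$ by Jensen's inequality. Also $\|N\|\le\sum_t\|M_t\|_F^2$. We assume that $\delta\ge\delta_0>0$ and put $L=\delta_0^{-2}$, so that $n\le L\mu$.

Our estimator uses no inverse weights. It starts from the permuted zero-filled ECM, $K=\sum_tZ_t\otimes Z_t$. A *ladder* of odd length $\ell$ is a sequence $u_0,\dots,u_\ell$, where $u_j$ is an ordered pair of rows for even $j$ and of columns for odd $j$. It is *self-avoiding* if no row or column occurs twice. Reading the arguments of $K$ with the row pair first, set
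$$T(u_0,u_\ell)=\sum_{\text{self-avoiding}}\ \prod_{j=1}^\ell K(u_{j-1},u_j),\qquad\Delta=(\mu\theta\sqrt d)^\ell,\qquad\hat\Sigma=I+\alpha\frac{\theta\sqrt d}{\Delta}\mathcal P^{-1}(T).\tag{4}$$
Given $\epsilon\in(0,1)$, we take $\ell$ to be the least odd integer above $8\log d/\log(1+\epsilon)$. The constant $\alpha$ is chosen below.

Performance is measured by the relative SE
$$\mathcal R(\hat\Sigma)=\mathbb E\|\hat\Sigma-\Sigma_0\|_F^2\Big/\Big(d\sum_k\theta_k^2\Big).$$
In both settings below, the trivial estimator $I$ has $\mathcal R=1+o(1)$.

## 3. SPECTRAL NORM THRESHOLD

Here the masks are deterministic and the factors are random. Let $\xi_k$ and $\zeta_k$ list the entries of $\sqrt pA_k$ and $\sqrt qB_k$ above the diagonal, and collect them in $\omega\in\mathbb R^D$, where $D\asymp d$. Put
$$\|\omega\|_\star=\max_k\max(\|A_k\|,\|B_k\|),\qquad\Omega=\{\|\omega\|_\star\le2.2\}.$$
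The prior $\nu$ is the standard Gaussian law conditioned on $\Omega$, an event of probability at least $1-e^{-c\sqrt d}$ for large $d$. We assume $\sum_k\theta_k\le1/5$, so that $\Sigma_0\succ0$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$, draw $\omega$ from $\nu$, and consider any masks with $\delta\ge\delta_0$.*

*(i) If $\lambda\ge1+\epsilon$, a randomized estimator running in time $n\,d^{O_\epsilon(1)}$ has $\mathcal R\le1-c$ for large $d$. The constant $c>0$ depends only on $r,\kappa,\delta_0,\epsilon$.*

*(ii) There is $\theta_0=\theta_0(r,\kappa,\delta_0)>0$ such that, if $\theta\le\theta_0$ and $\lambda\le1-\epsilon$, every estimator has $\mathcal R\ge1-o(1)$.*

The proof, given in Section 5, rests on two lemmas.

**Lemma 1.** *In the setting of (i), $\mathbb E\langle T,\mathcal P(S)\rangle\ge c\,\theta\sqrt d\,\Delta$ and $\mathbb E\|T\|_F^2\le C\Delta^2$.*

**Lemma 2.** *Let $\Lambda_\omega$ be the likelihood ratio of the data under $I+S(\omega)$ against $I$, and put $F=\log\mathbb E_I[\Lambda_\omega\Lambda_{\omega'}]$. In the setting of (ii), for every $\eta>0$ there are $\beta>1$ and sets $\mathcal G\subset\Omega$, of Gaussian measure at least $1-\eta$ for large $d$, such that*
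$$\mathbb E\big[e^{\beta F}1_{\mathcal G}(\omega)1_{\mathcal G}(\omega')\big]=O(1)$$
*for independent standard Gaussian $\omega,\omega'$.*

Both ends of (3) are attained. Independent misses give $\mu\approx n\delta^2$, while observing the same subarray every time gives $\mu=n\delta$. For a given budget, uniformly scattered misses are therefore the worst pattern for nontrivial estimation. They require $1/\delta$ times as many samples as the subarray, for which the constant $C_P$ of [1] is infinite. There is no contradiction, since a subarray teaches us only about the corresponding blocks of the factors.

## 4. SE BOUND

Now let $r=1$, and let each entry be observed independently with a fixed probability $\delta$. In this setting we redefine $\mu=n\delta^2$ and $\lambda=n\delta^2\theta^2$. For fixed $R\ge1$, let $\mathcal C_R$ be the set of hollow pairs $(A,B)$ with
$$\|A\|,\|B\|\le R,\qquad\big|\|A\|_F^2-p\big|\le\sqrt p,\qquad\big|\|B\|_F^2-q\big|\le\sqrt q.$$
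Assume $\theta R^2<1$. Put $\mathcal R^*=\inf_{\hat\Sigma}\sup_{\mathcal C_R}\mathcal R$ and
$$\rho(\lambda,\gamma)=1-\frac{(\lambda^2-1)_+^2}{\lambda^2(\lambda+\gamma)(\lambda+1/\gamma)}.\tag{5}$$

**Theorem 2.** *Fix $\epsilon\in(0,1)$.*

*(i) If $\lambda\ge1+\epsilon$, a randomized estimator running in time $n\,d^{O_\epsilon(1)}$ has $\sup_{\mathcal C_R}\mathcal R\le\rho(\lambda,\gamma)+o(1)$. The sample size may be bounded.*

*(ii) If $R\ge2.2$, $\lambda\le1-\epsilon$ and $\theta\le\theta_0(1,\kappa,\delta/2)$, then $\mathcal R^*\to1$.*

*(iii) If $R\ge2.2$, $n\to\infty$ at any rate, and $\lambda$ and $\gamma$ converge in $(0,\infty)$, then $\mathcal R^*-\rho(\lambda,\gamma)\to0$.*

Since $\rho\le(\gamma+1/\gamma)/\lambda$, part (i) bounds the expected SE by
$$\frac{d_1^2+d_2^2}{n\delta^2}+o(\theta^2d).$$
This is the rate of [1] with constant one, and $n$ need not grow. For example, if the factors are hollow orthogonal matrices and $\theta=0.9$, then two samples with 20% of their entries missing are above the threshold.

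## 5. PROOFS

### 5.1. Diagrams

In Sections 5.1–5.3 we have $\lambda\ge1+\epsilon$, and constants may depend on $r,\kappa,\delta_0,\epsilon,R$.

Expand $\|T\|_F^2$. Each term consists of two ladders with common $u_0$ and $u_\ell$, and a time $t$ for each of the $2\ell$ *steps*. We call the index positions *vertices*, and the four shared ones *junctions*. Each step holds two factors $Z_t(i,a)$, its top and bottom *cells*. A cell joins a row vertex to a column vertex and has an *end* at each. The top cells form a circle, and so do the bottom cells.

Isserlis' formula gives a sum over perfect matchings $\pi$ of the cells. Paired cells $(i,a)$ and $(j,b)$ have the same time. They contribute either $1[i=j]1[a=b]$, which we call label 0, or $\theta_kA_k(i,j)B_k(a,b)$, which we call label $k$. By self-avoidance, every 0-pair joins the two ladders.

A step is *plain* if its two cells are paired with each other. Let $s$ count the steps that are not plain. The matching connects the steps into *orbits*, each with a common time. There are at most $2\ell-s/2$ orbits, and the number $m$ of nonzero pairs is at least $2\ell-s$. Since $\theta\le1\le\mu$,
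$$d^\ell\,\theta^m\mu^{\#\text{orbits}}\le\Delta^2\lambda^{-s/2}.\tag{6}$$

A *diagram* is a labelled matching together with *links* that pair up the ends. A 0-pair links its two row ends and its two column ends, at cost $1/2$ per link. The other pairs follow one of two schemes.

- **(R), random factors.** Apply Isserlis' formula to the factors, using
$$0\le\mathbb EA_k(i,j)A_k(i',j')\le\big(1[i=i',j=j']+1[i=j',j=i']\big)/p.$$
Each term links the two row ends of a $k$-pair to those of another $k$-pair, at cost 1 per link. Columns are treated likewise.
- **(F), fixed factors with $r=1$.** Nonzero pairs are linked in the same way as 0-pairs, at cost $1/2$ per link.

The links group the vertices into *classes*, each a cycle with as many links as vertices. In (F) we discard diagrams in which some class has exactly one nonzero link. They vanish because the factors are hollow.

The *excess* of a class is its total cost minus 1, and $X$ denotes the sum of all excesses. A class and its vertices are *regular* if its excess is zero. A regular class is either one vertex with a link of cost 1, or two vertices with two links of cost $1/2$ and the same label. In both cases we have the following rule, and its analogue for columns.

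> **(P)** If the row vertices of $e$ and $\pi e$ are regular, then the neighbors of $e$ and $\pi e$ across these vertices are paired with each other, with the same label.

Call a pair *bad* if one of its cells touches an irregular vertex or lies in the first or last step of a ladder.

**Lemma 3.** *In either scheme:*

*(a) $X\ge-2$, at most $6X+16$ vertices are irregular, and at most $12X+40$ pairs are bad.*

*(b) At most $(C\ell)^{C(X+3)}$ diagrams have excess $X$.*

*(c) If $s<\ell/2$, then $X\ge0$. Equality holds only for the **folded** diagrams. In these, the first $h\ge0$ and last $h'\ge0$ steps of the two ladders are 0-paired cell by cell, and all other steps are plain with one common label $k$. The triple $(h,h',k)$ determines the diagram, and $s=2h+2h'$.*

*Proof.* (a) A class of negative excess is a single vertex with a 0-link. We call it a *tip*. It has excess $-1/2$ and must be a junction. A class with $v$ vertices and excess $x>0$ has $x\ge\max(1/2,v/2-1)$, so $v\le6x$. The bounds follow.

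(b) List the bad pairs, their labels, and the links at their ends. Each circle contains a cell of a bad pair. Walking along the circles and applying (P) recovers all other pairs, labels and links.

(c) At each junction, take the largest $h$ such that the first $h$ cells leaving it in the two ladders are 0-paired in order. We have $h\le s/2<\ell/4$, so these four folds do not overlap.

Delete each nonempty fold and merge the two vertices where it stops. This removes a tip, some regular classes, and one link of cost $1/2$ from the last class. Hence $X$ is unchanged. By maximality the reduced diagram has no tips, so $X\ge0$.

If $X=0$, all reduced classes are regular. Start from a plain step of the first ladder. By (P), the reduced top circle is paired in parallel with the reduced bottom circle, with one label. The second ladder also has a plain step. The distances between these two steps along the two circles must agree in each direction. Hence the top and bottom folds have equal lengths at each end, and the diagram is folded. ∎

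We will twice use the following consequence of $\lambda^{-\ell/4}\le d^{-2}$.

> **(S)** Suppose that terms are graded by a half-integer $w\ge-2$, that at most $(C\ell)^{C(w+3)}$ have grade $w$, and that each has absolute value at most $C^{w+3}p_*^{-w}\lambda^{-s/2}\Delta^2$. Then the terms with $w>0$ or $s\ge\ell/2$ sum to $o(\Delta^2)$.

### 5.2. Proof of Lemma 1 and Theorem 1(i)

The conditional moments given $\omega\in\Omega$ are polynomials in $\omega$. We first integrate these against the unconditioned Gaussian law, which makes every term nonnegative.

*Second moment.* We may drop self-avoidance within each diagram. The row links have total cost $\ell+m/2$, and the entries of the $A_k$ contribute $p^{-m/2}$. The same holds for columns. A diagram is therefore at most
$$Cd^\ell p_*^{-X}\theta^m\ \mathrm{Avg}\prod_{\text{orbits }O}\ \sum_t\prod_{e\in O}M_t(e),$$
where the average assigns an independent uniform index to each class.

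Number the steps with the first ladder first, and select the first step of each orbit. The factor of an orbit is at most the entry of $N$ at its selected step. If that step contains a cell of a bad pair, bound the entry by $n\le L\mu$.

Distinct vertices of the remaining selected steps lie in distinct classes. Otherwise two of them would form a regular class with two 0-links, and one would lie in the second ladder. Both cells at that vertex would be paired into the first ladder, so neither of their steps would be selected.

The average thus factors over maximal runs of consecutive remaining steps. The averaging operator with kernel $N$ has norm $\mu$ between the $L^2$ spaces of the uniform measures. A run of length $j$ therefore contributes at most $\mu^j$. By (6) and Lemma 3(a), the diagram is at most
$$CL^{12X+40}p_*^{-X}\lambda^{-s/2}\Delta^2.$$
By (S) and Lemma 3(c), the total is at most $C\Delta^2\sum_{h,h'}\lambda^{-h-h'}+o(\Delta^2)\le C\Delta^2$.

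*First moment.* Keeping only the term in which every step is plain with label 1 gives
$$\mathbb E\langle T,\mathcal P(S)\rangle\ge\theta^{\ell+1}d^{(\ell+1)/2}\,\mathrm{Avg}\Big[1_{\text{self-avoiding}}\prod_jN(u_{j-1},u_j)\Big].$$
The averaging operator has nonnegative top singular functions of unit $L^2$ norm, and they are bounded by $n/\mu\le L$. Comparing them with the constant function shows that the average without the indicator is at least $\mu^\ell/L^2$.

The event that two given vertices coincide contributes at most $L^4\mu^\ell/p_*$, as one sees by bounding the at most four adjacent steps by $n$. There are $O(\ell^2)$ such events, so the first moment is at least $c\theta\sqrt d\Delta$.

*Conditioning.* Bound the terms one at a time, using (6) and $n\le L\mu$. The two polynomials, divided by $\Delta^2$ and $\theta\sqrt d\Delta$ respectively, are at most $e^{C\log^2d}(1+\|\omega\|_\star)^{4\ell}$ in absolute value. By Cauchy–Schwarz, $\Omega^c$ contributes at most $e^{C\log^2d-c\sqrt d}$. This proves Lemma 1. Expanding the square in (4), a small constant $\alpha$ gives $\mathcal R\le1-c$.

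*Computation.* Color the rows and columns independently and uniformly with $b=2\ell+2$ colors. Let $T_U$ be $T$ for the subarray whose colors lie in $U$. Then
$$\tilde T=\frac{b^b}{b!}\sum_{U\subset\{1,\dots,b\}}(-1)^{b-|U|}T_U$$
retains exactly the ladders that use every color, and its mean over colorings is $T$. Such ladders are automatically self-avoiding. Hence $\tilde T$ is unchanged if each $T_U$ is replaced by an ordinary matrix product, and it can be computed in polynomial time.

The second moment bound also holds on subarrays, so $\mathbb E\|\tilde T\|_F^2\le C(2e)^{2b}\Delta^2$. An average over $\lceil d(2e)^{2b}\rceil=d^{O_\epsilon(1)}$ colorings approximates $T$ with mean SE $O(\Delta^2/d)$. ∎

### 5.3. Proof of Theorem 2(i)

Use scheme (F). Terms now have signs, so we expand the constraints exactly. For each ladder and each vertex type, the indicator that the indices $i_v$ are distinct equals
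$$\prod_v\Big(1-\sum_{v'<v}1[i_v=i_{v'}]\Big).$$
On self-avoiding assignments, the expectation of the masks is
$$\delta^{4\ell-\#\text{0-pairs}}\prod_e\Big(1+(\delta^{-1}-1)\sum_{e'}1[e\equiv e']\Big).$$
Here $e$ and $e'$ range over the cells of nonzero pairs in the first and second ladder, and $e\equiv e'$ means equal row, column and time.

After multiplying out, each term is a diagram with a set of extra *identifications* of vertices or cells. These merge the classes into components. Let $y$ be the number of classes minus the number of components, and put $w=X+y$.

At most $2y$ classes are merged with others. Suppose that an identification touches an unmerged regular class containing no junction. It must join the two vertices of that class. This is impossible for 0-links, and it gives zero for nonzero links because the factors are hollow. Thus in a nonzero term, the irregular or touched classes contain at most $C(w+3)$ vertices. With Lemma 3(b), there are at most $(C\ell)^{C(w+3)}$ such terms of grade $w$. Their coefficients are at most $C^{w+3}$.

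Each row component is a connected multigraph with even degrees, whose edges carry entries of $A$. It therefore has no bridge. We use the following theorem of Mingo and Speicher [17]: for a connected bridgeless multigraph with a $p\times p$ matrix on each edge, the sum over vertex indices of the product of the entries is at most $p$ times the product of the spectral norms, in absolute value.

An untouched regular row class contributes $p$ or $\|A\|_F^2$, and columns are similar. The total cost on each side is $\ell$, so the index sum is at most $C^{w+3}d^\ell p_*^{-w}$ in absolute value.

Every orbit contributes at most a factor $n$ from its time and at least two powers of $\delta$. Hence (6) applies, and so does (S). By Lemma 3(c), only folded diagrams with $y=0$ remain.

In a folded diagram, identifying two vertices of one ladder within a class produces a diagonal entry of $A$ or $B$. Identifying two cells merges classes, because each nonzero cell touches a class interior to its own ladder. So the remaining terms have no identifications.

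A nonempty fold at the row end creates two row tips and one class of excess 1. That class is of column type exactly when $h$ is odd. The column end is symmetric. The value of the diagram is therefore
$$(1+o(1))\,\Delta^2\lambda^{-h-h'}\gamma^{1[h\text{ odd}]-1[h'\text{ odd}]}.$$
Summing over $h$ and $h'$,
$$\mathbb E\|T\|_F^2=(1+o(1))\Delta^2\,\frac{(1+\gamma/\lambda)(1+1/(\gamma\lambda))}{(1-\lambda^{-2})^2}=(1+o(1))\frac{\Delta^2}{1-\rho}.$$

The inner product $\langle T,\mathcal P(S)\rangle$ is one ladder, closed by an extra step that is plain by definition. It has no 0-pairs, so $X\ge0$. The same expansion and count apply, and each term is at most $C^{w+3}p_*^{-w}\theta\sqrt d\Delta$. When $w=0$, rule (P) makes every step plain, and no identification survives. Hence
$$\mathbb E\langle T,\mathcal P(S)\rangle=(1+o(1))\,\theta\sqrt d\,\Delta.$$
Taking $\alpha=1-\rho$ gives $\mathcal R=\rho+o(1)$, uniformly over $\mathcal C_R$. The absolute bounds above also hold on subarrays, so the computation in Section 5.2 applies. ∎

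### 5.4. Proof of Lemma 2 and Theorem 1(ii)

Here $n\theta^2\le L$, and constants $C$ depend only on $r,\kappa,\delta_0$. Primes refer to $\omega'$, and derivatives are taken in $\omega$. With $S_t=\Gamma_tS\Gamma_t$, Gaussian integration gives
$$F=-\frac12\sum_t\log\det(I-S_tS_t')=\sum_{j\ge1}F_j,\qquad F_j=\frac1{2j}\sum_t\operatorname{tr}(S_tS_t')^j.$$

**Step 1: the critical directions.** We have
$$F_1=\sum_{k,l}\frac{\theta_k\theta_l}{\theta^2}(\xi_k\circ\xi_l')^TG\,(\zeta_k\circ\zeta_l'),$$
where $G$ is $\theta^2N/d$ compressed to an orthonormal basis of the hollow matrices on each side. Thus $\|G\|\le\lambda$, the entries of $G$ are at most $2L/d$, and $\|G\|_F\le L$.

Write $G=\sum_a\sigma_af_ag_a^T+G^\perp$, where the sum contains the singular values above $\tau=1/(100r^2L)$. There are at most $C$ of them. The singular vector equations show that the entries of $f_a$ and $g_a$ are $O(d^{-1/2})$. Hence the entries of $G^\perp$ are $O(1/d)$. Split $F_1=F_1^\parallel+F_1^\perp$ accordingly.

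Let $v_b\in\mathbb R^D$ range over the vectors obtained by placing $\xi_l'\circ f_a$ in a block $\xi_k$, or $\zeta_l'\circ g_a$ in a block $\zeta_k$. Let $V$ be their span, and write $\omega=u+w$ with $u\in V$ and $w\in V^\perp$. With probability $1-o(1)$ over $\omega'$,
$$F_1^\parallel\le\frac{\lambda+o(1)}2|u|^2,\qquad\|u\|_\star\le\frac{C|u|}{\sqrt d}\ \text{ for all }u\in V,\qquad\|\nabla^2F_1^\perp\|\le\frac18.\tag{7}$$

For the first bound, the Gram matrix of the $v_b$ has mean $I$ and entrywise variance $O(1/d)$. For the second, the matrix formed from $v_b$ has independent Gaussian entries with standard deviation $O(1/\sqrt{dp})$, so its norm is $O(d^{-1/2})$.

For the third, consider the sum of the fourth powers of the singular values of $\operatorname{diag}(\xi_l')G^\perp\operatorname{diag}(\zeta_l')$. It has $O(d^4)$ terms with coefficients $O(d^{-4})$. Its mean is at most $\tau^2L^2+O(1/d)$ and its variance is $O(1/d)$. So the Hessian has norm at most $r\sqrt{\tau L}+o(1)=1/10+o(1)$.

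Put $H=F-F_1^\parallel$, which is an even function of $\omega$. Let $\mathcal B=\Omega\cap\{|\omega|^2\le D+D^{2/3}\}$, which has probability $1-o(1)$. For $\omega\in\mathcal B$, (7) gives $\|u\|_\star\le C_0$. We work on the convex set $\|\omega\|_\star\le C_0+3$, with $\omega'\in\Omega$.

**Step 2: uniform derivative bounds.** For $j\ge2$ and $m\in\{2,3,4\}$,
$$|\nabla^mF_j[h_1,\dots,h_m]|\le n(C\theta)^{2j}|h_1||h_2|\prod_{i>2}\|h_i\|_\star.\tag{8}$$
Indeed, the derivative is a sum of at most $nC^j$ traces of products of $2j$ masked KPs. Bound two factors in Frobenius norm and the others in spectral norm. If $h_1$ and $h_2$ enter different factors, choose those two. If they enter the same factor, its Frobenius norm is at most $2\theta|h_1||h_2|/\sqrt d$. Any second factor has Frobenius norm at most $\sqrt d$ times its spectral norm.

Sum (8) over $j$ and use $n\theta^4\le L\theta^2$. For small $\theta_0$ and $u\in V$,
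$$\|\nabla^2H\|\le\frac14,\qquad|\nabla^3H[h,h',u]|\le\frac{C\theta^2|h||h'||u|}{\sqrt d},\qquad|\nabla^4H[u,u,u,u]|\le\frac{C\theta^2|u|^4}{d}.\tag{9}$$

**Step 3: averaged bounds.** We claim that, with both $\omega$ and $\omega'$ restricted to $\Omega$,
$$\mathbb E\big[|H|+|\nabla H|\big]\le C,\qquad\mathbb E|\nabla^2H\,v_b|\le C/\sqrt d.\tag{10}$$

For $F_1^\perp$, the first bound follows from $\|G^\perp\|_F\le L$. For the second, $G^\perp(\zeta'_{l'}\circ\zeta'_l\circ g_a)$ has mean zero because $G^\perp g_a=0$. Its mean square norm is at most $2\|G^\perp\|_F^2\max_eg_a(e)^2\le C/d$. The other side is symmetric.

The terms $F_j$ with $j>\log d$ are negligible for small $\theta_0$. This follows from (8) and Taylor's formula at zero, since $|\omega|\le C\sqrt d$.

Now let $2\le j\le\log d$. Put $\bar A=\sum_kA_k$ and
$$a_j=\operatorname{tr}(\bar A\bar A')^j,\qquad\dot a_j=j\operatorname{tr}\big(\bar A'^2(\bar A\bar A')^{j-1}\big),$$
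and define $b_j,\dot b_j$ similarly from the $B_k$. The coefficients of the polynomial $F_j$ are dominated by those of $n\theta^{2j}a_jb_j$. In absolute value, those of $\nabla^2F_j\,v_b$ are dominated by those of
$$Cd^{-1/2}n\theta^{2j}\,\nabla(\dot a_jb_j+a_j\dot b_j).$$
Gaussian monomials have nonnegative means, so this domination passes to $L^2$ norms. The two sides are independent. It therefore suffices to bound $a_j$, $\dot a_j$ and their gradients by $C^j$ in $L^2$.

The gradient in $(\omega,\omega')$ of either trace is at most $Cj^2\max(\|\bar A\|,\|\bar A'\|)^{2j-1}$, whose $L^2$ norm is at most $C^j$. The Gaussian Poincaré inequality then bounds the variances.

For the means, let $O_m$ be the $m\times m$ GOE matrix with off-diagonal variance $1/m$. Its genus expansion gives $\mathbb E\operatorname{tr}O_m^{2j}/m=P_j(1/m)$, where $P_j$ is a polynomial with nonnegative coefficients. Only noncrossing pairings contribute to $P_j(0)$.

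Neither of our two words has a noncrossing pairing of equal letters. The first alternates. The second becomes a nonempty alternating word when any adjacent equal pair is removed. Both means are therefore nonnegative and at most
$$jr^jp\,\big(P_j(1/p)-P_j(0)\big)\le j^2r^jP_j(1/j)\le C^j,$$
where we used $j\le p$ and $\mathbb E\|O_j\|^{2j}\le C^j$. Summing $n(C\theta)^{2j}$ over $j\ge2$ proves (10).

**Step 4: a set of anchors.** By Markov's inequality, there is a set $\mathcal G'\subset\Omega$ of values of $\omega'$, of measure at least $1-\eta/2$, on which (7) and the following hold. With probability at least $3/4$, $\omega$ lies in $\Omega$ and satisfies
$$|H|+|\nabla H|\le C_\eta,\qquad\max_b|\nabla^2H\,v_b|\le C_\eta/\sqrt d.\tag{11}$$

Fix $\omega'\in\mathcal G'$. With probability at least $3/4$ we also have $|u|\le C$. By (9), the bounds (11) then transfer from $\omega$ to its projection $w$, with a larger $C_\eta$. Hence the set $\mathcal A$ of points $w_0\in V^\perp$ that satisfy (11) and $\|w_0\|_\star\le3$ has Gaussian measure at least $1/2$.

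The set $\mathcal A$ is symmetric and $\nabla^3H$ is odd. So for each $u$, the set
$$\mathcal A_u=\{w_0\in\mathcal A:\nabla^3H(w_0)[u,u,u]\le0\}$$
has measure at least $1/4$.

**Step 5: integration.** Let $u+w\in\mathcal B$ and $w_0\in\mathcal A_u$. Taylor's formula, (9) and (11) give
$$H(u+w_0)\le C_\eta(1+|u|)+o(1)|u|^2+C\theta^2|u|^4/d,$$
$$|\nabla H(u+w_0)|\le C_\eta+o(1)|u|+C\theta^2|u|^2/\sqrt d.$$
The Hessian bound also gives
$$H(u+w)\le H(u+w_0)+8|\nabla H(u+w_0)|^2+\tfrac5{32}|w-w_0|^2.$$
Consequently,
$$F(u+w)\le\frac{\lambda+o(1)}2|u|^2+C_\eta(1+|u|)+\frac{C\theta^2|u|^4}d+\frac5{32}\operatorname{dist}(w,\mathcal A_u)^2.$$

Choose $\beta\in(1,1.1]$ with $\beta(1-\epsilon)<1$. Since $5\beta/16<1/2$, Gaussian concentration gives
$$\mathbb E_w\exp\big(\tfrac{5\beta}{16}\operatorname{dist}(w,\mathcal A_u)^2\big)\le C.$$
Membership in $\mathcal B$ forces $|w|^2\le D+D^{2/3}-|u|^2$. For $|u|^2\ge4D^{2/3}$, the lower chi-square tail bounds the probability of this event by $e^{-|u|^4/(16D)}$. For smaller $u$, we have $|u|^4/D=o(1)|u|^2$. Cauchy–Schwarz in $w$ now yields
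$$\mathbb E_\omega[e^{\beta F}1_{\mathcal B}]\le C\,\mathbb E_u\exp\Big(\frac{\beta\lambda+o(1)}2|u|^2+C_\eta(1+|u|)+(C\theta^2-c)\frac{|u|^4}d\Big).$$
The constants in the last term do not depend on $\eta$ or $\epsilon$. That term is therefore nonpositive for small $\theta_0$. Since $\dim V\le C$ and $\beta(1-\epsilon)<1$, the right side is bounded. Lemma 2 follows with $\mathcal G=\mathcal B\cap\mathcal G'$.

**Step 6: estimation.** Let $\hat S$ be the posterior mean of $S$. Then
$$\mathbb E\|\hat S\|_F=\mathbb E_I\Big\|\int\Lambda_\omega S\,d\nu\Big\|_F\le C\eta\theta\sqrt d+\Big(\iint_{\mathcal G\times\mathcal G}\langle S,S'\rangle e^F\,d\nu\,d\nu\Big)^{1/2}.$$
The ratio $\langle S,S'\rangle/(\theta^2d)$ is bounded and tends to zero in probability. By Hölder's inequality and Lemma 2, the last term is $o(\theta\sqrt d)$.

Since $\eta$ is arbitrary and $\|\hat S\|_F\le C\theta\sqrt d$, we obtain $\mathbb E\|\hat S\|_F^2=o(\theta^2d)$. The Bayes error is $\mathbb E\|S\|_F^2-\mathbb E\|\hat S\|_F^2$, which proves Theorem 1(ii). ∎

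### 5.5. Proof of Theorem 2(ii) and (iii)

For $R\ge2.2$, the prior $\nu$ gives $\mathcal C_R$ probability $1-o(1)$. Estimators may be projected onto a Frobenius ball of radius $C\theta\sqrt d$ about $I$. So $\mathcal R^*$ is at least the Bayes risk minus $o(1)$.

*Part (ii).* We have $\mathbb E\|M_t-\delta\mathbf 1\mathbf 1^T\|\le C\sqrt p$. Hence $\|N\|/(nd)\to\delta^2$ in probability, and the observed fraction tends to $\delta$. Apply Theorem 1(ii) conditionally on the masks.

*Part (iii).* The upper bound follows from (i), or from the trivial estimator if $\lim\lambda\le1$. For the lower bound, note that $\theta\to0$ and $n\theta^2=O(1)$. Introduce the auxiliary observation
$$Y_u=\sqrt{2u/d}\;\xi\zeta^T+\text{i.i.d. }\mathcal N(0,1)\text{ noise}.$$
Let $m(\cdot)$ be the Bayes relative SE given an observation, and let $\mathcal I$ denote mutual information given the masks.

We use the following result of [9]. Suppose that $\xi\in\mathbb R^{m_1}$ and $\zeta\in\mathbb R^{m_2}$ are independent standard Gaussian vectors, $m_1/m_2\to\gamma^2$, and $\sqrt u\,(m_1m_2)^{-1/4}\xi\zeta^T$ is observed in standard Gaussian noise. Then the minimum mean SE for $\xi\zeta^T$, divided by $m_1m_2$, tends to $\rho(u,\gamma)$ for almost every $u$.

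Here $\sqrt{m_1m_2}\sim d/2$, and conditioning on $\Omega$ has a vanishing effect. So $m(Y_u)-\rho(u,\gamma)\to0$, by monotonicity in $u$ and continuity of $\rho$. We will show that, for fixed $u\ge0$,
$$\mathcal I(\omega;z,Y_u)=\mathcal I(\omega;Y_{\lambda+u})+o(d).\tag{12}$$

Fix $\omega$, and write $z_t=\Gamma_t(I+S_t)^{1/2}g_t$ with $g_t$ standard Gaussian. For a candidate $\omega'$, put $U'=S'-S$, $U_t'=\Gamma_tU'\Gamma_t$ and
$$Q_t'=I-(I+S_t)^{1/2}(I+S_t')^{-1}(I+S_t)^{1/2}=U_t'+O(\theta^2),$$
with the error in spectral norm. The log-likelihood ratio of $\omega'$ against $\omega$ is
$$\chi(\omega')-\frac14\sum_t\|U_t'\|_F^2+O(n\theta^3d),\qquad\chi(\omega')=\frac12\sum_t\big(g_t^TQ_t'g_t-\operatorname{tr}Q_t'\big).$$
The corresponding ratio for $Y_\lambda$ is $\tilde\chi(\omega')-\frac12c(\omega',\omega')$. Here $\tilde\chi$ is a centered Gaussian process with covariance $c(\omega',\omega'')=\frac{n\delta^2}2\langle U',U''\rangle$.

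Put $\hat c(\omega',\omega'')=\frac12\sum_tg_t^TQ_t'Q_t''g_t$. We claim that both $\hat c$ and $\frac12\sum_t\langle U_t',U_t''\rangle$ differ from $c$ by $o(d)$, in expected supremum over $\Omega\times\Omega$.

Replacing $Q$ by $U$ costs $O(n\theta^3d)=o(d)$. For a fixed pair, a deviation of $\eta n\theta^2d$ has probability at most $4e^{-c'\eta^2nd}$. This follows from Bernstein's inequality for the Gaussian quadratic forms and the bounded differences inequality for the masks. One mask entry changes the second sum by at most $C\theta^2$.

An $\eta$-net of $\Omega\times\Omega$ in $\|\cdot\|_\star$ has at most $(C/\eta)^{2D}$ points, so the union bound succeeds because $n\to\infty$. The approximation error is at most $C\eta\theta^2(nd+\sum_t|g_t|^2)$. The same expression without $\eta$ bounds the suprema and gives uniform integrability. This proves the claim.

We now interpolate with a Stein kernel, as in [18]. For any continuous function $\psi$ on $\Omega$ that is independent of the $g_t$ and $\tilde\chi$, let
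$$\varphi(v)=\mathbb E\log\int\exp\big(\sqrt v\,\chi+\sqrt{1-v}\,\tilde\chi+\psi\big)\,d\nu.$$
Gaussian integration by parts, in the form $\mathbb E[(g^TQg-\operatorname{tr}Q)f]=\mathbb E\langle Qg,\nabla f\rangle$, gives
$$\varphi'(v)=\tfrac12\,\mathbb E\big\langle(\hat c-c)(\omega',\omega')-(\hat c-c)(\omega',\omega'')\big\rangle_v.$$
The brackets average over two independent draws from the tilted measure. Thus $|\varphi(1)-\varphi(0)|=o(d)$.

Take $\psi$ to be $-\frac12c(\omega',\omega')$ plus the log-likelihood ratio of $Y_u$. After averaging over $\omega$ and $Y_u$, the quantity $-\varphi(1)$ is the left side of (12) up to $o(d)$. The quantity $-\varphi(0)$ is the information in independent copies of $Y_\lambda$ and $Y_u$, which equals $\mathcal I(\omega;Y_{\lambda+u})$. This proves (12).

Finally, the I-MMSE identity [19] states that the derivative in $u$ of the information in $Y_u$, given any side observation, is $d/4$ times the resulting $m$. Therefore
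$$u\,m(z)\ge\frac4d\,\mathcal I(\omega;Y_u\mid z)=\int_\lambda^{\lambda+u}m(Y_v)\,dv+o(1).$$
Let $d\to\infty$ and then $u\downarrow0$. ∎

## 6. CONCLUSIONS

For random hollow KP perturbations of white noise, a data-independent pattern with a fixed observed fraction affects the onset of estimation only through $\|\mathcal P(W)\|$. The threshold is attained in polynomial time from a bounded number of samples, and it is sharp whenever $\theta\le\theta_0$. For one term with independent misses, the same estimator attains the limiting minimax SE as $n\to\infty$ at fixed $\lambda$.

We have not made $\theta_0$ explicit, and we do not know whether the converse holds for all admissible strengths. We also do not know whether (5) is optimal at bounded $n$ above the threshold. A correlated background in place of the identity remains to be treated.
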